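\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{cor}[theo]{{\bfseries Corollary}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newtheorem{ex}[theo]{{\bfseries Example}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{{\bfseries Proof:} }
\newcommand{\done}{\par $\Box$ \vspace{.5cm}}

\numberwithin{equation}{section}

\begin{document}

\title[Invasion Barriers and the Core]{Invasion Barriers and the Core for \\ N-Person Iterated Games with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite $n$ player game, iterated with time average payoffs, public actions and a fixed positive rate of errors. The payoffs of the strategies against which no mutants of total frequency at most $\ep$ can gain form an explicit core. Any strategy whose payoff lies outside this core is almost entirely displaced by a single mutant which starts at frequency $\ep$. For the symmetric $n$ player Prisoner's Dilemma the best invasion barrier is exactly $1/n$, and good simple Smale plans come arbitrarily close to it. For the donation game on $k$-regular graphs, $k \geq 3$, the best barrier is bounded away from zero over all such graphs exactly when $b/c > k/(2\sqrt{k-1})$.
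\end{abstract}

\maketitle

\section{Introduction}
\vspace{.5cm}

In \cite{APZ} Akin, Plaskacz and Zwierzchowska carried the time average plans of Smale \cite{Sm} over to the Prisoner's Dilemma with $n$ players. Their good plans hold the \emph{mean} payoff of any set of dissenters at or below the cooperative payoff, although an individual dissenter may exceed it. They argued that this gives dissenters a reason to adopt good plans. Here we ask when a population which uses one strategy does hold its ground against all others. It turns out that a bound on the pooled payoff of every set of dissenters is what is needed, and not only for the Prisoner's Dilemma.

We allow any finite game in which each player has at least two actions. Actions are observed by all, errors occur at a fixed positive rate, and payoffs are long-run averages. Groups of $n$ are drawn at random from an infinite population which evolves by the replicator equation. There is no restriction on the memory or complexity of a strategy. A strategy \emph{resists} $\ep$ if the total frequency of the mutants cannot increase while it is at most $\ep$. Its \emph{invasion barrier} is the supremum of such $\ep$.

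From the one-shot game we define a compact, convex set $\CC_\ep$. It consists of the feasible payoff vectors of maximal sum at which every coalition can be made to bear at least the fraction $\ep$ of the loss to the whole group. A coalition may include, with fractional weights, members who share in its success but never deviate. We prove the following.

\begin{itemize}
\item Every point of $\CC_\ep$ is the payoff of a strategy which resists $\ep$ and which returns to this payoff after any history. If the mutants start at a frequency below $\ep$, then the mean payoff of the population converges to the largest possible value (Theorem \ref{good}).

\item If the payoff of a strategy is not in $\CC_\ep$, then for every $q_1 \in (\ep,1)$ there is a single mutant which grows from frequency $\ep$ to frequency $q_1$ (Theorem \ref{invade}). Thus, $\CC_\ep$ is exactly the set of payoffs of the strategies which resist $\ep$. Every symmetric two player game admits a barrier of at least $1/2$. With three players there is an open set of games in which every strategy has barrier zero.

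\item For every $n$ player Prisoner's Dilemma of the kind studied in \cite{APZ}, the largest barrier of any strategy is exactly $1/n$. Among the simple Smale plans, those with a positive barrier are exactly the good ones. The good plan with slope $\lambda$ has barrier $1 - \frac{n-1}{n\lambda}$, which tends to $1/n$ as $\lambda \to 1$ (Theorems \ref{pd} and \ref{smale}).

\item Suppose that the group plays the donation game, with benefit $b$ and cost $c$, on a $k$-regular graph with $k \geq 3$. If $b/c > k/(2\sqrt{k-1})$, then the best barrier has a positive lower bound which does not depend on the graph or on $n$. Otherwise, it is at most $1/\sqrt n$ on Ramanujan graphs (Theorem \ref{net}).
\end{itemize}

Resistance is a neutral kind of stability, since a mutant which behaves like the resident is never driven out. We make no claims about discounted payoffs, private observation or play without errors.

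The closest earlier work concerns two players. Bendor and Swistak \cite{BS} showed that, without errors and with patient players, the best barrier in the Prisoner's Dilemma is $1/2$. Fudenberg and Maskin \cite{FM} and Dal B\'o and Pujals \cite{DP} derived efficiency from uniform stability under rare errors, with restrictions on the strategies, and \cite{DP} exhibits strategies with uniformly large basins. Akin \cite{A17} studied the replicator equation among simple Smale plans. For $n$ players, Boyd and Richerson \cite{BR} found, by matching particular strategies, that reciprocity is harder to establish in large groups. Stability against rare mutants is studied in \cite{HWTN}, \cite{SP} and \cite{MB}. Cores arise in repeated games in Aumann's work \cite{Au}, where joint deviations are part of the definition of equilibrium. For Smale plans in that setting see \cite{KPZ}. In our model there are neither agreements nor side payments, and the coalitions are formed by random matching. The methods which we borrow are credited where they are used.

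\section{The Game and the Population}
\vspace{.5cm}

Let $N = \{1,\dots,n\}$ with $n \geq 2$. Player $i$ has a finite set $A_i$ of at least two actions. The payoff map $u : \prod_i A_i \to \R^n$ is extended multilinearly to mixed actions. For $x \in \R^n$ and $S \subset N$ we write $x(S) = \sum_{i \in S} x_i$. We let $|x|$ be the Euclidean norm, $\one_S$ the indicator vector of $S$, and $-S$ the complement of $S$.

Fix an \emph{error rate} $\eta$ with $0 < \eta < 1/|A_i|$ for all $i$. A player who \emph{intends} an action plays each of the other actions with probability $\eta$. Since intentions may be randomized, the mixed actions available to player $i$ form the set
$$X_i = \{ \alpha_i \in \Delta(A_i) : \alpha_i(a) \geq \eta \text{ for all } a \in A_i \}.$$
Put $X_S = \prod_{i \in S} X_i$ and $X = X_N$.

A \emph{history} is a finite, possibly empty, sequence $(a^1,\dots,a^t)$ of the action profiles actually played. A \emph{plan} for player $i$ is a map $\sigma_i$ from histories to $X_i$. Given the history, the players randomize independently. Observe that every history has positive probability under every profile of plans $\sigma$.

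Let $s^t = \frac1t \sum_{r=1}^t u(a^r)$. Since this need not converge, we fix a Banach limit, as in \cite{KPZ}, and define
$$U(\sigma) = \operatorname{LIM}_t \E_\sigma[s^t], \qquad U(\sigma \,|\, h) = \operatorname{LIM}_t \E_\sigma[s^t \,|\, h].$$
Our results hold for every choice of the Banach limit. By linearity, $U(\sigma) = \sum_h \PP_\sigma(h) U(\sigma \,|\, h)$, summing over the histories of any fixed length. The vector $U(\sigma \,|\, h)$ depends only on what $\sigma$ prescribes at $h$ and afterwards.

All these vectors lie in the \emph{outcome set} $\OO$, the convex hull of $u(X)$. Define
$$W = \max_{x \in \OO} x(N), \qquad \Lambda(x) = W - x(N).$$
We call $\Lambda(x)$ the \emph{loss} at $x$. It is non-negative on $\OO$.

An individual in the population may be placed in any of the $n$ numbered seats. So its \emph{strategy} is a profile $\sigma = (\sigma_1,\dots,\sigma_n)$, and we call $U(\sigma)$ the \emph{payoff} of the strategy. A \emph{population} is a finite list of strategies $\sigma^0, \sigma^1, \dots$ with frequencies $\nu_0, \nu_1, \dots$. The seats of a group are filled independently according to these frequencies. The fitness $f_k$ is the expected payoff to an individual of type $k$ in a uniformly chosen seat, and $\bar f = \sum_k \nu_k f_k$. The frequencies follow the replicator equation $\dot\nu_k = \nu_k(f_k - \bar f)$ of \cite{TJ}.

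We call $\sigma = \sigma^0$ the \emph{resident} and the others \emph{mutants}. Let $v = U(\sigma)$ and $q = 1 - \nu_0$. The mutants occupy exactly the set of seats $J$ with probability $P_q(J) = q^{|J|}(1-q)^{n-|J|}$. Let $x^J$ be the expected payoff vector given this event. Adding the equations for the mutants gives $n \dot q = \sum_J P_q(J)[x^J(J) - q\, x^J(N)]$. Each seat belongs to $J$ with probability $q$, and so $\sum_J P_q(J)[v(J) - q\, v(N)] = 0$. Hence,
\begin{equation}\label{rep}
n \dot q \ = \ \sum_{J \neq \emptyset} P_q(J) \big[ (x^J - v)(J) - q\,(x^J - v)(N) \big].
\end{equation}

\begin{df} For $0 < \ep < 1$, the strategy $\sigma$ \emph{resists} $\ep$ if $\dot q \leq 0$ in every population with resident $\sigma$ and $q \leq \ep$. The \emph{invasion barrier} $\beta(\sigma)$ is the supremum of these $\ep$, or $0$ if there are none. The \emph{best barrier} of the game is $\beta^* = \sup_\sigma \beta(\sigma)$.
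\end{df}

This is the neutral form of the uniform invasion barrier of \cite{VC}, with mixtures of mutants allowed. We will obtain it from a quantitative version of the property of good plans proved in \cite{APZ} Theorem 4.5.

\begin{df} A strategy $\sigma$ with payoff $v$ is \emph{$\ep$-good} if $\Lambda(v) = 0$ and, for every nonempty $J \subset N$ and all plans $\tau_J$, the vector $x = U(\tau_J,\sigma_{-J})$ satisfies
\begin{equation}\label{share}
(v - x)(J) \ \geq \ \ep \Lambda(x).
\end{equation}
\end{df}

\begin{prop}\label{dyn} Let $0 < \ep < 1$. An $\ep$-good strategy resists $\ep$. If it is the resident and $q(0) < \ep$, then $q$ is non-increasing and $\bar f$ converges to $W/n$.
\end{prop}

\pf Averaging (\ref{share}) over the types of the mutants shows that it holds for $x^J$. Since $(x^J - v)(N) = -\Lambda(x^J)$ and $\sum_J P_q(J) \Lambda(x^J) = W - n \bar f$, equation (\ref{rep}) gives
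$$\dot q \ \leq \ -(\ep - q)\Big(\frac Wn - \bar f\Big).$$
So $\dot q \leq 0$ whenever $q \leq \ep$. If $q(0) < \ep$, then the non-negative function $W/n - \bar f$ has integral at most $q(0)/(\ep - q(0))$ over $[0,\infty)$. Its time derivative is bounded, because $\bar f$ and the vector field are polynomials on a simplex. Hence, it tends to $0$.
\done

\section{The Core}
\vspace{.5cm}

A \emph{weighted coalition} is a pair $(S,w)$ with $\emptyset \neq S \subset N$, $w \in [0,1]^n$ and $w_i = 1$ for $i \in S$. The members of $S$ dissent openly. For $j \notin S$ one may think of $w_j$ as the probability that $j$ is a silent partner of $S$, a mutant who plays just as a resident would. Punishing $S$ is of no use if it enriches such partners. Fractional membership in coalitions goes back to Aubin \cite{Ab}.

\begin{df}\label{core} For $0 \leq \ep < 1$, the \emph{core at level} $\ep$ is the set $\CC_\ep$ of those $v \in \OO$ with $\Lambda(v) = 0$ such that for every weighted coalition $(S,w)$ there exists $\alpha_{-S} \in X_{-S}$ with
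\begin{equation}\label{coreineq}
w \cdot (v - u(\alpha_S,\alpha_{-S})) \ \geq \ \ep \Lambda(u(\alpha_S,\alpha_{-S})) \quad \text{for all } \alpha_S \in X_S.
\end{equation}
\end{df}

Equivalently, $w \cdot v \geq V_\ep(S,w)$, where
\begin{equation}\label{V}
V_\ep(S,w) \ = \ \min_{\alpha_{-S} \in X_{-S}} \ \max_{\alpha_S \in X_S} \ \big[ w \cdot u(\alpha) + \ep \Lambda(u(\alpha)) \big].
\end{equation}
So the sets $\CC_\ep$ are compact and convex, and they decrease as $\ep$ increases. Taking $w = \one_S$ shows that they lie in the ordinary core of the transferable utility game $S \mapsto V_0(S,\one_S)$. We will see in Section \ref{secnet} that the other weights cannot be omitted.

Apart from boundary cases, the points of $\CC_0$ belong to $\CC_\ep$ for some positive $\ep$.

\begin{prop}\label{reduce} In Definition \ref{core} it suffices to consider weights with $\min_i w_i = 0$. If $v \in \OO$, $\Lambda(v) = 0$ and $w \cdot v > V_0(S,w)$ for all such weighted coalitions, then $v \in \CC_\ep$ for some $\ep > 0$.
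\end{prop}

\pf For $w = \one_N$, (\ref{coreineq}) reads $\Lambda \geq \ep \Lambda$, which holds at every $\alpha$. Any other $w$ is a convex combination of $\one_N$ and a weight $w'$ with $w' = 1$ on $S$ and $\min_i w'_i = 0$. The $\alpha_{-S}$ which serves for $w'$ then serves for $w$.

The weighted coalitions with $\min_i w_i = 0$ form a compact set on which $w \cdot v - V_0(S,w)$ is continuous. Since $V_\ep \leq V_0 + \ep \max_{\OO} \Lambda$, the second claim follows.
\done

\section{Good Plans}
\vspace{.5cm}

The residents do not know who the mutants are, and because of the errors no single action reveals them. We combine a statistical test of each player, in the spirit of Radner \cite{Ra}, with Blackwell's approachability rule \cite{Bl}. Blackwell's rule was applied to Smale plans in \cite{BBH}, and for teams which randomize independently see \cite{CFLW}. We keep a separate account for each set of suspects, and enter in it the payoffs which would have resulted had all the other players obeyed. This prevents the mutants from gaining by moving in and out of suspicion.

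\begin{theo}\label{good} Let $0 < \ep < 1$ and $v \in \CC_\ep$. There is an $\ep$-good strategy $\sigma$ with payoff $v$. In particular, the conclusions of Proposition \ref{dyn} hold for $\sigma$. If all the players use $\sigma$ after an arbitrary history, then $s^t \to v$ with probability one.
\end{theo}

\pf Put $D(\alpha) = v - u(\alpha)$. For $R \subset N$ define the linear map
$$g_R(z) = \ep z(N) - z(R).$$
Below, $C$ denotes constants which depend only on the game.

\emph{The accounts.} Before round $t$, the history will determine a set of \emph{suspects} $S_t$ and a \emph{prescribed action} $\alpha^t_j \in X_j$ for each $j \notin S_t$. After the round, let $\tilde a^t_j = a^t_j$ for $j \in S_t$ and $\tilde a^t_j = \alpha^t_j$ for $j \notin S_t$. Define
$$\xi^t_j = D(a^t_1,\dots,a^t_j,\tilde a^t_{j+1},\dots,\tilde a^t_n) - D(a^t_1,\dots,a^t_{j-1},\tilde a^t_j,\dots,\tilde a^t_n).$$
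Thus, $\xi^t_j = 0$ for $j \in S_t$, and $D(a^t) = D(\tilde a^t) + \sum_j \xi^t_j$. Let
$$M^t_j = \sum_{r \leq t} \xi^r_j, \qquad Z^t_S = \sum_{r \leq t, \ S_r = S} D(\tilde a^r).$$
These are vectors in $\R^n$, and
\begin{equation}\label{split}
t(v - s^t) \ = \ \sum_{S \subset N} Z^t_S \ + \ \sum_{j \in N} M^t_j.
\end{equation}

\emph{The strategy.} For $t \geq 0$ let $S = S_{t+1} = \{ j : |M^t_j| > t^{2/3} \}$.

If $S = \emptyset$, prescribe $\alpha^{t+1} \in X$ with $Z^t_\emptyset \cdot D(\alpha^{t+1}) \leq 0$. This is possible because $v \in \OO$, so that $0$ is in the convex hull of $D(X)$.

If $S \neq \emptyset$, let $\omega_R = \max(g_R(Z^t_S),0)$ for each $R \supset S$, and let $\omega = \sum_{R \supset S} \omega_R$. Put $w = \omega^{-1} \sum_{R \supset S} \omega_R \one_R$, or $w = \one_N$ if $\omega = 0$. Then $(S,w)$ is a weighted coalition. Prescribe an $\alpha^{t+1}_{-S}$ which satisfies (\ref{coreineq}) for it.

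The plan $\sigma_j$ uses the prescribed action when $j$ is not a suspect, and a fixed element of $X_j$ otherwise.

Now let the players in a set $J$, possibly empty, use arbitrary plans while the rest use $\sigma$. We make four estimates.

(i) For every $j$ and along every play, $|M^t_j| \leq t^{2/3} + C$. This follows by induction, since the steps of $M_j$ are bounded and $M^{t+1}_j = M^t_j$ whenever $|M^t_j| > t^{2/3}$.

(ii) Suppose $j \notin J$. When $j \notin S_t$, the action $a^t_j$ has distribution $\alpha^t_j$, given the past and the other actions of round $t$. By multilinearity $\xi^t_j$ has conditional mean zero. So $M_j$ is a martingale with bounded steps. Azuma's inequality, applied to each coordinate, gives $\PP(j \in S_{t+1}) \leq 2n \exp(-t^{1/3}/C)$. This is summable. Hence, the expected number of rounds with $S_t \not\subset J$ is at most $C$, and $\E|Z^t_S| \leq C$ for $S \not\subset J$.

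(iii) The prescription for $S = \emptyset$ gives $|Z^{t+1}_\emptyset|^2 \leq |Z^t_\emptyset|^2 + C$. So $|Z^t_\emptyset| \leq C \sqrt t$ along every play.

(iv) Fix $S \neq \emptyset$ and let $\Phi^t = \sum_{R \supset S} \max(g_R(Z^t_S),0)^2$. Then $\Phi^{t+1} = \Phi^t$ unless $S_{t+1} = S$. In that case, the inequality $\max(x+y,0)^2 \leq (\max(x,0) + y)^2$ gives, with $z = D(\tilde a^{t+1})$,
$$\Phi^{t+1} \ \leq \ \Phi^t + 2 \sum_{R \supset S} \omega_R\, g_R(z) + C \ = \ \Phi^t + 2 \omega\, [\ep z(N) - w \cdot z] + C.$$
Given the past, $z$ has mean $D(\alpha_S, \alpha^{t+1}_{-S})$, where $\alpha_S \in X_S$ lists the mixed actions which the suspects really use. This is so whether or not the other players obey. Since $D(\alpha)(N) = \Lambda(u(\alpha))$, (\ref{coreineq}) says that the bracket has conditional mean at most $0$. Hence, $\E \Phi^t \leq Ct$. If $S \subset J$, then $J$ is one of the sets $R$, and so $\E\, g_J(Z^t_S) \leq C \sqrt t$.

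Apply $g_J$ to (\ref{split}) and use (i)--(iv). We obtain
$$g_J(v - \E s^t) \ \leq \ C t^{-1/3}.$$
Taking the Banach limit yields (\ref{share}).

Finally, let $J = \emptyset$. By (ii), with probability one there are suspects in only finitely many rounds. So (i), (iii) and (\ref{split}) imply $s^t \to v$ almost surely, and $U(\sigma) = v$. As every history has positive probability, the convergence also holds conditionally on any history.
\done

\section{Invading Plans}
\vspace{.5cm}

Robson \cite{Ro} observed that mutants can invade by using a secret handshake to recognize one another. In a repeated game the handshake must be made with actions, and the resident may punish it. With $n$ players the resident might also learn from it who the silent partners are. We show that errors remove both obstacles. The mutants signal in so few rounds that the distribution of play is almost unchanged, but in enough rounds to be recognized by anyone who knows where to look. This is the square root law of covert communication, see \cite{BGT}.

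For a nonempty $R \subset N$, call a profile $\rho$ an \emph{$R$-deviation from $\sigma$ after time $t_0$} if $\rho_i = \sigma_i$ for $i \notin R$, and $\rho$ agrees with $\sigma$ in the first $t_0$ rounds.

\begin{prop}\label{hand} For every $\gamma > 0$ there exists $t_0$, depending only on $\gamma$, $\eta$ and the game, with the following property. If $\sigma$ is any strategy and $\rho$ is an $R$-deviation from $\sigma$ after time $t_0$, then there is a strategy $\tau$ such that
\begin{align*}
|U(\tau_R,\sigma_{-R}) - U(\rho)| \ &\leq \ \gamma, \\
|U(\tau_J,\sigma_{-J}) - U(\sigma)| \ &\leq \ \gamma \quad \text{for all } J \neq R.
\end{align*}
\end{prop}

\pf Let $t_0 = 2l$ and $\theta = l^{-2/3}$. We write $o(1)$ for quantities which tend to $0$ as $l \to \infty$, uniformly in $\sigma$, $\rho$ and the history. Let $B = \max_a |u(a)|$. Put $\rho^R = \rho$, and $\rho^J = \sigma$ for $J \neq R$. We construct $\tau$ at random and show that some realization works.

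For each history $g$ of length $l$, independently, draw a \emph{key}. It is an array of independent bits $K_{i,t}$, for $i \in N$ and $l < t \leq 2l$, each equal to $1$ with probability $\theta$. Given the keys, $\tau_i$ is defined as follows.

In the first $l$ rounds it follows $\sigma_i$. The resulting history $g$ selects a key.

In round $t$, with $l < t \leq 2l$, let $e_{i,t}$ be the action which is least likely under $\sigma_i$ at the current history, with ties broken in a fixed order. Let $\pi_{i,t} \leq 1/|A_i|$ be its probability. If $K_{i,t} = 0$, then $\tau_i$ follows $\sigma_i$. If $K_{i,t} = 1$, then $\tau_i$ intends $e_{i,t}$. This raises the probability of $e_{i,t}$ by at least
$$\kappa = \min_i \ (|A_i| - 1)\big( |A_i|^{-1} - \eta \big) \ > \ 0.$$

After round $2l$ every mutant computes
$$H_j = \sum_t K_{j,t}, \qquad Y_j = \sum_t K_{j,t} \big( \one[a^t_j = e_{j,t}] - \pi_{j,t} \big),$$
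and the set $\hat J = \{ j : Y_j > \kappa H_j/2 \}$. From then on, $\tau_i$ follows $\rho_i$ if $\hat J = R$, and follows $\sigma_i$ otherwise.

Fix $J$ and $g$, and consider the play of $(\tau_J,\sigma_{-J})$ after $g$.

\emph{The mutants recognize one another.} Given the key, $Y_j$ is the sum of a martingale with variance at most $H_j$ and a drift. The drift is $0$ if $j \notin J$ and is at least $\kappa H_j$ if $j \in J$. By Chebyshev's inequality, $j$ is misclassified with probability at most $\min(1, 4/(\kappa^2 H_j))$. Now $H_j$ is binomial with mean $l^{1/3}$. So, averaging over the key, $\PP(\hat J \neq J) = o(1)$.

\emph{The play is almost unchanged.} Let $Q$ be the distribution of the history $h$ of length $2l$, averaged over the key. The bits for round $t$ are independent of one another and of the earlier play. So under $Q$ the players still act independently given the history. A player $i \in J$ uses a mixed action $(1-\theta)\sigma_i + \theta \alpha_i$, where $\alpha_i$ intends $e_{i,t}$. Its relative entropy with respect to $\sigma_i$ is at most
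$$\sum_{a \in A_i} \frac{\theta^2 (\alpha_i(a) - \sigma_i(a))^2}{\sigma_i(a)} \ \leq \ \frac{2\theta^2}{\eta}.$$
By the chain rule, the relative entropy of $Q$ with respect to $\PP_\sigma(\cdot \,|\, g)$ is at most $2nl\theta^2/\eta = 2n\,l^{-1/3}/\eta$. By Pinsker's inequality their total variation distance is $o(1)$.

Let $\zeta_{g,J} = U(\tau_J,\sigma_{-J} \,|\, g)$. It is a function of the key of $g$ alone. When $\hat J = J$, the group follows $\rho^J$ after $h$. All payoff vectors have norm at most $B$, and so the two estimates give
$$\E \zeta_{g,J} = \sum_h \PP_\sigma(h \,|\, g)\, U(\rho^J \,|\, h) + o(1) = U(\rho^J \,|\, g) + o(1).$$
The last step holds because $\rho^J$ agrees with $\sigma$ up to time $2l$.

\emph{One choice of keys serves for all $J$.} We have
$$U(\tau_J,\sigma_{-J}) = \sum_g \PP_\sigma(g)\, \zeta_{g,J}.$$
The mean of this random vector is $U(\rho^J) + o(1)$. Its terms are independent, so its mean square distance from its mean is at most
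$$B^2 \sum_g \PP_\sigma(g)^2 \ \leq \ B^2 (1-\eta)^l.$$
For large $l$, Chebyshev's inequality shows that with positive probability all $2^n$ vectors $U(\tau_J,\sigma_{-J})$ are within $\gamma$ of the corresponding $U(\rho^J)$. Fix keys for which this happens.
\done

\begin{prop}\label{grow} Let $\sigma$ have payoff $v$, and let $0 < q_0 < q_1 < 1$ and $\delta > 0$. Assume that for every $t_0$ there are a nonempty set $R$ and an $R$-deviation $\rho$ from $\sigma$ after time $t_0$ such that $x = U(\rho)$ satisfies
\begin{equation}\label{gain}
(x - v)(R) - q\,(x - v)(N) \ \geq \ \delta \quad \text{for all } q \in [q_0,q_1].
\end{equation}
Then there is a strategy $\tau$ such that, in the population consisting of $\sigma$ and $\tau$, we have $\dot q > 0$ for all $q \in [q_0,q_1]$.
\end{prop}

\pf Choose $\gamma > 0$ with $n\gamma < \delta \min(q_0,1-q_1)^n$. Take $t_0$ from Proposition \ref{hand}, then $R$ and $\rho$ from the hypothesis, and then $\tau$ from Proposition \ref{hand}. In (\ref{rep}) the bracket is at least $\delta - n\gamma$ for $J = R$, and at least $-n\gamma$ for every other $J$. So $n \dot q \geq \delta P_q(R) - n\gamma > 0$ on $[q_0,q_1]$.
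\done

\begin{theo}\label{invade} Let $0 < \ep < q_1 < 1$ and let $\sigma$ be any strategy with $U(\sigma) \notin \CC_\ep$. There is a single mutant $\tau$ for which $\dot q > 0$ on $[\ep,q_1]$. Thus, starting at frequency $\ep$, it reaches frequency $q_1$ in finite time.
\end{theo}

\pf Let $v = U(\sigma)$. We check the hypothesis of Proposition \ref{grow} with $q_0 = \ep$.

If $\Lambda(v) > 0$, take $R = N$. After time $t_0$ let $\rho$ always use an $\alpha \in X$ with $u(\alpha)(N) = W$. Then (\ref{gain}) holds with $\delta = (1-q_1)\Lambda(v)$.

If $\Lambda(v) = 0$, then there is a weighted coalition $(S,w)$ with
$$\delta = V_\ep(S,w) - w \cdot v > 0.$$
After time $t_0$, let the members of $S$ use at each history an $\alpha_S$ which maximizes the bracket in (\ref{V}) against the current mixed actions of $\sigma_{-S}$. Call the resulting profile $\rho$ and let $x = U(\rho)$. The bracket is affine in the payoff vector and is at least $V_\ep(S,w)$ in every round after $t_0$. Hence,
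$$w \cdot (x - v) + \ep \Lambda(x) \ \geq \ \delta.$$
Now adjoin the silent partners by setting $R = S \cup \{ j : x_j > v_j \}$. The profile $\rho$ is an $R$-deviation, and $(x-v)(R) \geq w \cdot (x-v)$. For $q \geq \ep$ we have $-q(x-v)(N) = q\Lambda(x) \geq \ep \Lambda(x)$. This proves (\ref{gain}).
\done

Combining Theorems \ref{good} and \ref{invade}, we obtain the characterization.

\begin{cor}\label{main} For $0 < \ep < 1$,
$$\{ U(\sigma) : \sigma \text{ resists } \ep \} \ = \ \CC_\ep.$$
Hence, $\beta^* = \sup \{ \ep : \CC_\ep \neq \emptyset \}$, with $\beta^* = 0$ if $\CC_0$ is empty.
\end{cor}

The next two examples contrast two players with three.

\begin{ex} In every symmetric two player game some strategy resists $1/2$. \end{ex}

\pf By symmetry, $v = (W/2,W/2) \in \OO$. By Proposition \ref{reduce} and symmetry we need only check $S = \{1\}$, $w = (1,0)$. With $\ep = 1/2$, (\ref{coreineq}) says that $u_1(\alpha) \leq u_2(\alpha)$. Player $2$ can ensure this, because the zero-sum game $u_1 - u_2$ on $X_1 \times X_2$ is symmetric and so has value $0$.
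\done

\begin{ex} Three players each choose one of two actions. If all agree, each receives $0$. Otherwise, the odd player pays $1$ to each of the others. If $\eta < 1/3$, then every strategy has barrier $0$. The same is true for all nearby payoff maps.
\end{ex}

\pf Here $W = 0$. Given $\alpha_3$, let players $1$ and $2$ both intend an action to which $\alpha_3$ gives probability at most $1/2$. Player $3$ is then odd with probability at least $(1-\eta)^2/2$, while players $1$ and $2$ differ with probability $2\eta(1-\eta)$. So $u_1 + u_2 \geq (1-\eta)(1-3\eta) > 0$. By symmetry, the sum of $V_0(S,\one_S)$ over the three pairs $S$ exceeds $2W$. But for $v \in \CC_0$ this sum is at most $\sum_S v(S) = 2W$. So $\CC_0 = \emptyset$. The strict inequality persists under small changes of $u$.
\done

\section{Simple Smale Plans}
\vspace{.5cm}

We turn to the game of \cite{APZ}. Each player cooperates or defects. When $k$ players cooperate, a cooperator gets $p_k$, a defector gets $r_k$, and the mean payoff is $m_k$. It is assumed that $p_k$, $r_k$ and $m_k$ are strictly increasing in $k$, and that $p_k < r_{k-1}$.

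These assumptions say that raising one player's probability of cooperation lowers that player's payoff, raises every other payoff, and raises the total. So they also hold for the expected payoffs $\tilde p_k, \tilde r_k, \tilde m_k$ obtained when $k$ players \emph{intend} to cooperate. In particular, $\tilde p_k < \tilde m_k < \tilde r_k$ for $0 < k < n$.

Put $p = \tilde p_n$. The only point of $\OO$ with zero loss is the cooperative point $v^* = (p,\dots,p)$. Let $\Lambda_0 = n(\tilde m_n - \tilde m_{n-1}) > 0$. If player $j$ intends to defect in $\alpha \in X$, then by multilinearity $x = u(\alpha)$ satisfies
\begin{equation}\label{def}
p - x_j \ \leq \ \Lambda(x)/n \qquad \text{and} \qquad \Lambda(x) \ \geq \ \Lambda_0.
\end{equation}

\begin{theo}\label{pd} For this game, with any error rate $0 < \eta < 1/2$, we have $\CC_\ep = \{v^*\}$ when $\ep \leq 1/n$ and $\CC_\ep = \emptyset$ when $\ep > 1/n$. Thus, the best barrier is $1/n$ and it is attained. Every strategy with a positive barrier has payoff $v^*$.
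\end{theo}

\pf Given $(S,w)$, let all the players outside $S$ intend to defect. By (\ref{def}), for any $\alpha_S$ the vector $x = u(\alpha)$ satisfies
$$w \cdot (v^* - x) = \Lambda(x) - \sum_{j \notin S} (1 - w_j)(p - x_j) \ \geq \ \Lambda(x) - \frac{n-1}{n} \Lambda(x).$$
So $v^* \in \CC_{1/n}$. If $\ep > 1/n$, take $S = \{1\}$ and $w = \one_S$. When player $1$ intends to defect, (\ref{def}) shows that (\ref{coreineq}) fails, whatever $\alpha_{-S}$ may be. Now apply Corollary \ref{main}.
\done

The strategy of Theorem \ref{good} keeps many accounts. The plans of \cite{APZ} keep two numbers, and we show that they do nearly as well. We apply the definitions of \cite{APZ} to the expected payoffs.

Let $\Pi_j(x) = (x_j, x(N)/n)$. A \emph{separation line} is a line $\ell$ in $\R^2$ such that the points $(\tilde p_k,\tilde m_k)$ lie on or above it and the points $(\tilde r_k,\tilde m_k)$ lie on or below it. Since $(p,p)$ and $(\tilde r_0,\tilde r_0)$ are among these points, its slope $\lambda$ is at most $1$, with equality only for the diagonal. For $\lambda > 0$, the associated \emph{simple Smale plan} for player $j$ intends to defect when $\Pi_j(s^t)$ is above $\ell$, and otherwise intends to cooperate. It is called \emph{good} when $\ell$ passes through $(p,p)$ and $\frac{n-1}{n} < \lambda < 1$. Every line through $(p,p)$ with slope less than $1$ and close enough to $1$ is a separation line.

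\begin{theo}\label{smale} Let $\sigma$ use in every seat the simple Smale plan with separation line $\ell$ of slope $\lambda > 0$, with any initial play. If the plan is good, then
$$\beta(\sigma) \ = \ 1 - \frac{n-1}{n\lambda},$$
and $\bar f \to p$ whenever the mutants start at a total frequency below this value. If the plan is not good, then $\beta(\sigma) = 0$.
\end{theo}

\pf We first prove the version with errors of \cite{APZ} Theorem 4.2. Let $L$ be the affine map which gives the height of a point above $\ell$, and put
$$G^t_j = t\, L(\Pi_j(s^t)) = \sum_{r \leq t} L(\Pi_j(u(a^r))).$$
Suppose that player $j$ uses the plan. By the definition of a separation line, the next increment of $G_j$ has conditional mean at most $0$ when $G^t_j > 0$, and at least $0$ otherwise. So $\E (G^t_j)^2 = O(t)$. Whatever the others do, it follows that the payoff vector $x$ satisfies
\begin{equation}\label{line}
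\Pi_j(x) \in \ell.
\end{equation}

If $(p,p) \notin \ell$, then $U(\sigma) \neq v^*$ by (\ref{line}). So $\beta(\sigma) = 0$ by Theorem \ref{pd}.

Suppose that $\ell$ is the diagonal and that everyone uses $\sigma$. Then $\sum_j G^t_j = 0$. So someone intends to defect in round $t+1$ unless all the $G^t_j$ vanish. If they do vanish, then with probability at least $\eta^2$ both actions are played in round $t+1$, and then the $G^{t+1}_j$ do not all vanish. By (\ref{def}), the expected losses in rounds $t+1$ and $t+2$ add up to at least $\eta^2 \Lambda_0$. Again $U(\sigma) \neq v^*$ and $\beta(\sigma) = 0$.

There remains the case with $(p,p) \in \ell$ and $\lambda < 1$. Now (\ref{line}) reads $p - x_j = \Lambda(x)/(n\lambda)$. When all the players use $\sigma$, summing gives $\Lambda(x) = \Lambda(x)/\lambda$, and so $U(\sigma) = v^*$. When only those outside $J$ are assumed to use it, summing gives
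\begin{equation}\label{exact}
(v^* - x)(J) \ = \ \Big( 1 - \frac{n - |J|}{n\lambda} \Big) \Lambda(x).
\end{equation}
Put $\beta_\lambda = 1 - \frac{n-1}{n\lambda}$, which is positive exactly when the plan is good. In that case (\ref{exact}) shows that $\sigma$ is $\beta_\lambda$-good, and Proposition \ref{dyn} applies.

For the upper bound, let $\max(\beta_\lambda,0) < q_0 < q_1 < 1$. Take $R = \{1\}$ and let player $1$ always intend to defect after time $t_0$. By (\ref{exact}) and (\ref{def}), the left side of (\ref{gain}) equals $(q - \beta_\lambda)\Lambda(x) \geq (q_0 - \beta_\lambda)\Lambda_0$. By Proposition \ref{grow}, $\sigma$ does not resist $q_0$.
\done

\section{The Network Game}\label{secnet}
\vspace{.5cm}

The barrier $1/n$ is small because a defector can be punished only by hurting the whole group. On a network one can try to keep the punishment local. Smale plans for network games were introduced in \cite{BBH}. We determine when local interaction gives a barrier which does not decay with the size of the group.

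Let the seats be the vertices of a simple $k$-regular graph, with $k \geq 3$. Fix $b > c > 0$ and $0 < \eta < 1/2$. In the \emph{donation game} a cooperator pays $c$ and each of its neighbors receives $b/k$. A defector pays and gives nothing. The graph describes only the interaction within a group. Groups are still drawn at random and all actions are public.

Let $P$ be the adjacency matrix divided by $k$, and let $\mu = c/b$. Describe $\alpha \in X$ by the vector $y \in [0,1]^n$ of the probabilities of intending to defect. The only point of $\OO$ with zero loss is the payoff $v^*$ at $y = 0$. After division by the positive constant $(1-2\eta)b$, we have $v^* - u(\alpha) = (P - \mu)y$ and $\Lambda(u(\alpha)) = (1-\mu)\, y(N)$. So (\ref{coreineq}) becomes
\begin{equation}\label{netineq}
w \cdot (P - \mu) y \ \geq \ \ep (1-\mu)\, y(N).
\end{equation}

\begin{theo}\label{net} (a) If $b/c > k/(2\sqrt{k-1})$, then there exists $\ep > 0$, depending only on $k$ and $b/c$, such that $\beta^* \geq \ep$ for every $k$-regular graph.

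(b) If the second largest eigenvalue of $P$ is at most $c/b$, then $\beta^* \leq 1/\sqrt n$.

(c) The infimum of $\beta^*$ over all $k$-regular graphs is positive if and only if $b/c > k/(2\sqrt{k-1})$.
\end{theo}

\pf (a) We use a truncated radial eigenfunction of the $k$-regular tree, as in proofs of the Alon--Boppana bound, compare \cite{Ni}. Define $\phi(0) = 1$, $\phi(1) = \mu$ and
$$\phi(r-1) + (k-1)\phi(r+1) = k\mu\, \phi(r) \quad \text{for } r \geq 1.$$
Since $k^2\mu^2 < 4(k-1)$, the characteristic roots are not real. So there is a first $r_* \geq 2$ with $\phi(r_*) \leq 0$. The identity
$$(k-1)(\phi(r) - \phi(r+1)) = \phi(r-1) - \phi(r) + k(1-\mu)\phi(r)$$
shows that $\phi$ decreases up to $r_*$. Redefine $\phi(r) = 0$ for $r_* \leq r \leq \infty$. Then $\phi$ is non-increasing with values in $[0,1]$, and
\begin{equation}\label{sub}
\phi(r-1) + (k-1)\phi(r+1) \ \geq \ k\mu\, \phi(r) \quad \text{for all } r \geq 1.
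\end{equation}
Let $F = \sum_r \phi(r)(k-1)^r$, a finite sum.

Given $(S,w)$, prescribe $y_j = \phi(\operatorname{dist}(j,S) - 1)$ for $j \notin S$. Let $y_S$ be arbitrary and put $z = (P - \mu)y$.

A vertex $j$ at distance $r+1 \geq 2$ from $S$ has a neighbor with $y = \phi(r-1)$, and its other neighbors have $y \geq \phi(r+1)$. So $z_j \geq 0$ by (\ref{sub}). In a component which misses $S$ we have $z_j = 0$.

A vertex $j$ at distance $1$ has $y_j = 1$, and its neighbors outside $S$ have $y \geq \mu$. Hence,
$$w_j z_j \ \geq \ -\frac1k \sum_{i \in S, \ i \sim j} \max(\mu - y_i,0).$$

To $z(S)$, an edge $ii'$ inside $S$ contributes $(1-\mu)(y_i + y_{i'})/k$, and an edge from $i \in S$ to the complement contributes $(1 - \mu y_i)/k$. Let $I$ be the sum of $y_i + y_{i'}$ over the edges inside $S$, and let $e$ be the number of edges leaving $S$. Since $1 - \mu y_i - \max(\mu - y_i,0) \geq 1 - \mu$ for $y_i \in [0,1]$, we obtain
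$$w \cdot z \ \geq \ (1-\mu)(I + e)/k.$$

On the other hand, $y(S) \leq (I+e)/k$, and at most $e(k-1)^r$ vertices are at distance $r+1$ from $S$. So
$$y(N) \ \leq \ (I+e)/k + eF \ \leq \ (1 + kF)(I+e)/k.$$
Thus, (\ref{netineq}) holds with $\ep = 1/(1+kF)$. Apply Corollary \ref{main}.

(b) Suppose that $\ep > 0$ and $v^* \in \CC_\ep$. Let $\mathcal Y = \{ y \in [0,1]^n : y_1 = 1 \}$. Taking $S = \{1\}$, we see that for each $w \in \mathcal Y$ some $y \in \mathcal Y$ satisfies (\ref{netineq}). Both sides are affine in $w$ and in $y$ separately. By the Minimax Theorem a single $y \in \mathcal Y$ satisfies (\ref{netineq}) for all $w \in \mathcal Y$.

With $w = \one_{\{1\}}$, the left side is $(Py)_1 - \mu \leq 1 - \mu$. So $\ep \leq 1/y(N)$.

Now take $w = y$. The symmetric matrix $P - \mu$ has eigenvalue $1 - \mu$ on the constant vectors and is negative semidefinite on their orthogonal complement. So the left side is at most $(1-\mu)\, y(N)^2/n$, and $\ep \leq y(N)/n$.

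Multiplying the two bounds gives $\ep^2 \leq 1/n$. Again apply Corollary \ref{main}.

(c) Marcus, Spielman and Srivastava \cite{MSS} proved that for every $k \geq 3$ there are arbitrarily large $k$-regular bipartite Ramanujan graphs. For these the second largest eigenvalue of $P$ is at most $2\sqrt{k-1}/k$. So (b) applies to them whenever $b/c \leq k/(2\sqrt{k-1})$. Together with (a) this proves (c).
\done

{\bfseries Remark:} The threshold is caused by the silent partners. Suppose that only the weights $w = \one_S$ had to be checked. We could let the neighbors of $S$ defect and everyone else outside $S$ cooperate. The count of edges in (a) would then give (\ref{netineq}) with $\ep = 1/(k+1)$, for every graph and all $b > c$. But a neighbor who punishes saves the cost of cooperating, and may be a mutant. To offset this gain the punishers must be punished in turn. Above the threshold this process can be stopped within a bounded distance of $S$. At or below it, on a large Ramanujan graph, it cannot.

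\vspace{1cm}

\end{document}
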